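\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{Example}{Example}
\newcommand{\OBL}{\mathrm{O}}
\newcommand{\PERM}{\mathrm{P}}
\newcommand{\To}{\Rightarrow}
\newcommand{\non}{\mathord{\sim}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\lev}{\operatorname{lev}}
\newcommand{\Att}{\mathrm{Att}}
\newcommand{\cf}{\mathrel{\#}}
\newcommand{\half}{\tfrac12}

\title{Chains of Permissions and the Shape\\ of the Normative Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Defeasible Deontic Logic of Governatori, Olivieri, Rotolo and Scannapieco orders permissions in two ways: by chains in the heads of rules, and by superiority between rules. We ask which superiority orders can safely be combined with chains. We consider codes whose rules have factual antecedents and inherit their priorities from a fixed finite partial order of ranks. When only permissive rules carry chains, all such codes decide all deontic literals if and only if the ranks form an interval order. More precisely, every order falls into one of three explicit classes. In the first there are no gaps and inference is in $\mathrm{AC}^0$. In the second inference is P-complete and gaps occur, but they can always be filled consistently. In the third it is NP-complete to decide whether they can be filled. For the same codes, an interval order with $k$ levels is as succinct, up to a polynomial, as Boolean circuits of depth $k+3$ with a disjunction at the top, and every other order is as succinct as unrestricted circuits. We also obtain the classification for reparation chains and for mixed chains, provided that no rank conflicts with itself.
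\end{abstract}

\section{Introduction}\label{sec:intro}

A permissive norm often comes with a fallback. An operator may be authorised to send waste to landfill or, if that authorisation fails, to incinerate it. Whether an authorisation fails depends on the prohibitions in force, and on the standing of the authorities that issued them. Two orders are thus at work, one among the options and one among the lawmakers.

Governatori, Olivieri, Rotolo and Scannapieco \cite{GORS} gave a logic containing both. The first order is written with a connective $\odot$, modelled on the reparation connective $\otimes$ of \cite{GR06}. The second is the superiority relation of Defeasible Logic. They count the presence of the two orders among the advantages of their system, but do not examine how the two interact. As we shall see, two priorities among four unconditional rules can leave a permission neither provable nor refutable. This suggests a question of institutional design. \emph{How must authorities be ranked so that, whatever chains they enact, the resulting law gives an answer?}

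Earlier work offers two kinds of guarantee.
\begin{itemize}
\item One may restrict the rules. A defeasible theory with an acyclic dependency graph decides every literal \cite{ABGM06}, and a logic program without odd cycles through negation has a two-valued fixed point \cite{Kunen,PY}. Such conditions can be destroyed by the next enactment.
\item One may ask for a linear order of priority, which is known to simplify prioritised default logics \cite{Rintanen} and value-based argumentation \cite{BenchCapon}. This says nothing about which partial orders would do equally well.
\end{itemize}
We give necessary and sufficient conditions on the order. Throughout, facts and antecedents are non-modal; Section~\ref{sec:discussion} shows that no order helps once antecedents may be modal. A \emph{permission code} is a ranked set of such rules in which only permissive rules carry chains.

\begin{description}
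\item[Hierarchies and gaps.] All permission codes over a hierarchy are free of gaps exactly when the hierarchy is an interval order, that is, when it does not contain two unrelated pairs of a superior and a subordinate (Theorem~\ref{thm:interval}).
\item[Hierarchies and complexity.] A single number attached to the hierarchy determines the complexity of inference, and whether gaps can always be filled. There are three cases, according as the number is $0$, $1$ or larger. We prove this for permission codes, and classify hierarchies likewise for $\otimes$-chains and mixed chains when no rank conflicts with itself (Theorem~\ref{thm:main}).
\item[Hierarchies and succinctness.] For permission codes over interval orders, one level of the hierarchy is worth exactly one layer of a Boolean circuit (Theorem~\ref{thm:depth}). For instance, permitting an act just when an odd number of $n$ conditions hold takes size $2^{\Theta(n^{1/(k+2)})}$ with $k$ levels. It takes size $O(n)$ over any hierarchy that is not an interval order.
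\end{description}

Section~\ref{sec:informal} presents the phenomenon informally. Section~\ref{sec:logic} recalls the logic, and Section~\ref{sec:hier} relates hierarchies to dependencies between rules. Section~\ref{sec:results} proves the theorems. Section~\ref{sec:discussion} discusses examples and the role of the assumptions, and Section~\ref{sec:related} compares the results with earlier work.

\section{Two orders on permissions}\label{sec:informal}

The rule $\To_\PERM a\odot b$ supports the permission of $a$, and goes on to support that of $b$ once the permission of $a$ has been refuted. The refutation is a matter for the whole theory. Even if our rule is too weak to overcome a prohibition of $a$, another rule may overcome it. So one chain may have to wait for another.

\begin{Example}[Two ministries]\label{ex:two}
Ministry $u$ is superior to its agency $u'$, ministry $v$ is superior to its agency $v'$, and there are no other priorities. Let $a$ stand for landfill and $b$ for incineration. The four bodies enact
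\[
\begin{array}{ll@{\qquad\qquad}ll}
r_1:\ \To_\PERM a\odot b & (\text{by }u), & s_1:\ \To_\OBL\neg b & (\text{by }u'),\\
r_2:\ \To_\PERM b\odot a & (\text{by }v), & s_2:\ \To_\OBL\neg a & (\text{by }v').
\end{array}
\]
Only $r_2$ can lift the ban on $a$, and it does so just when $b$ is not permitted. Symmetrically, $b$ is permitted just when $a$ is not. Neither permission can be proved or refuted.

The gap can spread to obligations. Let $u$ add $r_3:\ \To_\PERM a\odot c$, and let $v'$ add $s_3:\ \To_\OBL\neg c$. Then $c$ is prohibited just when $a$ is permitted, so the prohibition of $c$ is neither provable nor refutable.
\end{Example}

The priorities are the cause of the trouble. Without them, both permissions would be refuted at once. In general, a permissive chain has to wait only for rules that can overcome some prohibition which it cannot overcome itself. What matters is therefore how the \emph{sets of subordinates} of the authorities compare under inclusion.

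A court could resolve the example by permitting $a$ and not $b$, or the reverse. Either decision is consistent with every proof condition of the logic. We shall call such a decision a \emph{settlement}. Under some hierarchies a settlement always exists, and under others it need not.

\section{The logic}\label{sec:logic}

A literal is an atom or a negated atom, and $\non q$ is the complement of $q$. A rule $r$ has an antecedent $A(r)$ and is of one of three forms:
\[
A(r)\leadsto c_1,\qquad
A(r)\To_\PERM c_1\odot\dots\odot c_n,\qquad
A(r)\To_\OBL c_1\otimes\dots\otimes c_i\odot c_{i+1}\odot\dots\odot c_n ,
\]
where $1\le i\le n$ and the $c_j$ are distinct literals. These are defeaters, permissive rules and obligation rules. A theory $D=(F,R,>)$ consists of finite sets of facts and rules, and a superiority relation on $R$. It is \emph{flat} if $F$ is a consistent set of non-modal literals and every $A(r)$ is a set of non-modal literals. Size is the number of rules plus the number of literal occurrences.

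A \emph{position} is a pair $x=(r,j)$, where $j$ is an index in the head of $r$. Its literal is $q_x=c_j$, and its successor, if there is one, is $x^+=(r,j+1)$. The first $i$ positions of an obligation rule have \emph{mode} $\OBL$, the position of a defeater has mode $\mathrm D$, and all others have mode $\PERM$. Positions inherit $>$ from their rules. Two positions \emph{conflict}, written $x\cf y$, if their literals are complementary and at least one has mode $\OBL$. Let $X[q]$ be the set of positions with literal $q$, and $X^\Box[q]$ those among them of mode $\Box$. Put $\Att^\OBL[q]=X[\non q]$ and $\Att^\PERM[q]=X^\OBL[\non q]$.

We state the proof conditions as equations over $\{0,\half,1\}$, with $\wedge=\min$, $\vee=\max$ and $\neg z=1-z$. Empty conjunctions are $1$, empty disjunctions are $0$, and $[\varphi]$ is the Boolean value of a statement $\varphi$. There is an unknown $\partial_\Box q$ for each $\Box\in\{\OBL,\PERM\}$ and each literal $q$ over the atoms of the theory. With the abbreviations
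\begin{align}
\alpha(r,1)&=[A(r)\subseteq F],\label{e:first}\\
\alpha(x^+)&=\begin{cases}
\alpha(x)\wedge\neg\partial_\PERM q_x&\text{if $x$ has mode }\PERM,\\
\alpha(x)\wedge\partial_\OBL q_x\wedge[q_x\notin F]&\text{if $x$ has mode }\OBL,
\end{cases}\label{e:next}\\
U(s)&=\alpha(s)\wedge\bigwedge_{t\cf s,\ t>s}\neg\alpha(t),\label{e:U}
\end{align}
the equations of a flat theory are
\begin{equation}\label{e:tag}
\partial_\Box q=\Bigl(\bigvee_{x\in X^\Box[q]}\alpha(x)\Bigr)\wedge\bigwedge_{s\in\Att^\Box[q]}\neg U(s).
\end{equation}

Start with every unknown equal to $\half$ and re-evaluate the right-hand sides repeatedly. A Boolean value, once obtained, never changes. After linearly many rounds we therefore reach a solution, called the \emph{least solution}. We have $D\vdash+\partial_\Box q$ if $\partial_\Box q=1$ in it, and $D\vdash-\partial_\Box q$ if $\partial_\Box q=0$. In particular, provability is decidable in polynomial time.

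This is the proof theory of \cite[Definitions 5--11]{GORS} for flat theories.\footnote{We take the clause that discards a rule because of an obligation in its head to concern earlier positions only, as the explanation in \cite{GORS} does. We determine the mode in a mixed chain position by position.} The value $\alpha(x)$ is $1$ when the rule is applicable at $x$ and $0$ when it is discarded there. The term $U(s)$ says that the attack $s$ is unanswered, and the two factors in \eqref{e:tag} are clauses (2.2) and (2.3) of the proof conditions. As in \cite{GORS}, $q$ is \emph{prohibited} if $D\vdash+\partial_\OBL\non q$, and \emph{weakly permitted} if $D\vdash-\partial_\OBL\non q$.

\begin{defn}
A flat theory is \emph{complete} if its least solution is Boolean. A \emph{settlement} is any Boolean solution of its equations.
\end{defn}

By induction on the rounds, a settlement agrees with everything that is proved or refuted. A complete theory therefore has exactly one settlement.

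Our first step is to eliminate the unknowns from \eqref{e:next}. For a position $x$ of mode $\OBL$ or $\PERM$, put
\[
B(x)=\bigvee_{s\cf x,\ x\not>s}U(s),\qquad
K(x)=\begin{cases}B(x)&\text{if $x$ has mode }\PERM,\\
\neg B(x)\wedge[q_x\notin F]&\text{if $x$ has mode }\OBL.\end{cases}
\]
Thus $B(x)$ ignores the attacks that $x$ can answer by itself. Consider the equations
\begin{equation}\label{e:red}
\alpha(x^+)=\alpha(x)\wedge K(x).
\end{equation}

\begin{lem}\label{lem:red}
Let $D$ be a flat theory.
\begin{enumerate}
\item In every solution, \eqref{e:red} holds whenever $x^+$ exists and $\alpha(x)$ is Boolean.
\item If Boolean values $\alpha(x)$ satisfy \eqref{e:first} and \eqref{e:red}, then \eqref{e:U} and \eqref{e:tag} define a settlement.
\end{enumerate}
\end{lem}
\begin{proof}
In both parts \eqref{e:U} and \eqref{e:tag} hold, and it suffices to show that the right-hand sides of \eqref{e:next} and \eqref{e:red} agree. This is clear if $\alpha(x)=0$. Suppose that $\alpha(x)=1$ and that $x$ has mode $\Box$. The first factor in the equation for $\partial_\Box q_x$ is $1$. The set $\Att^\Box[q_x]$ consists of the positions $s$ in conflict with $x$, and $U(s)=0$ for those with $x>s$. Hence $\partial_\Box q_x=\neg B(x)$, as required.
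\end{proof}

When only permissions are chained, the lemma shows that the priorities of Example~\ref{ex:two} are present in every incomplete theory. No property of $>$ is needed.

\begin{prop}\label{prop:cross}
Let $D$ be a flat theory whose obligation rules have one-literal heads. If $D$ is incomplete, there are permissive rules $r,r'$ and obligation rules $s,s'$ with $r>s$, $r'>s'$, $r\not>s'$ and $r'\not>s$.
\end{prop}
\begin{proof}
In the least solution some position has $\alpha=\half$. Any rule with such a position has a head of length at least two, so it is permissive. Among these rules choose $r$ so that the set $M(r)$ of obligation rules inferior to $r$ is maximal under inclusion. Let $x^+$ be the first position of $r$ with value $\half$. Then $\alpha(x)=1$, and $B(x)=\half$ by Lemma~\ref{lem:red}. So $U(s')=\half$ for the position of an obligation rule $s'$ with $r\not>s'$. Since $\alpha(s')$ is Boolean, some position of a rule $r'>s'$ has value $\half$. Now $s'\in M(r')\setminus M(r)$, and maximality gives a rule $s\in M(r)\setminus M(r')$.
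\end{proof}

\section{Hierarchies and codes}\label{sec:hier}

\subsection{Notation}

\begin{defn}
A \emph{hierarchy} is a finite non-empty strict partial order $H=(V,\succ)$, whose elements are called \emph{ranks}. We write $N(u)=\{w:u\succ w\}$. A \emph{code} over $H$ is a finite set of rules with non-modal antecedents, each with a rank $\rk r$, where $r>s$ iff $\rk r\succ\rk s$. An \emph{instance} of the code is the flat theory obtained by adding a consistent set of non-modal facts.
\end{defn}

Positions have the rank of their rule. A code is \emph{self-consistent} if no two positions of the same rank conflict. We study three kinds of code.
\begin{itemize}
\item In a \emph{permission code}, obligation rules have one-literal heads. Self-consistency is not required.
\item A \emph{reparation code} is a self-consistent code that does not use $\odot$.
\item A \emph{mixed code} is any self-consistent code.
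\end{itemize}
All three may contain defeaters. Each kind comes with a preorder on ranks:
\[
u\sqsubseteq v\quad\text{iff}\quad
\begin{cases}N(u)\subseteq N(v)&\text{for permission codes},\\
u=v\text{ or }v\succ u&\text{for reparation and mixed codes}.\end{cases}
\]
The equivalence classes of $\sqsubseteq$ are partially ordered. We simply call them \emph{classes}.

\begin{defn}
The \emph{rivalry} $\rho$ is the largest number of classes incomparable with any one class. We write $\rho_\odot(H)$ for the first preorder and $\rho_\otimes(H)$ for the second.
\end{defn}

Let $\mathbf m+\mathbf n$ be the disjoint union of linear orders with $m$ and $n$ elements. A hierarchy is an \emph{interval order} iff it has no induced copy of $\mathbf2+\mathbf2$, or equivalently iff the sets $N(u)$ are linearly ordered by inclusion \cite{Fishburn}. So the interval orders are the hierarchies with $\rho_\odot=0$. An interval order has $k$ \emph{levels} if there are $k$ distinct sets $N(u)$. A linear order with $k$ ranks has $k$ levels.

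\subsection{Dependencies that a hierarchy excludes}

Regard $K(x)$ as a formula in the variables $\alpha(y)$, with negations pushed inwards.

\begin{lem}\label{lem:dep}
Let $x$ be a position of rank $u$ that has a successor.
\begin{enumerate}
\item In a permission code, every unnegated $\alpha(y)$ in $K(x)$ belongs to an obligation rule, and so is fixed by \eqref{e:first}. Every negated one has $\rk y\not\sqsubseteq u$.
\item In a reparation or mixed code, every $\alpha(y)$ in $K(x)$ has $\rk y\not\sqsubseteq u$. If $x$ has mode $\OBL$ and $\alpha(y)$ is unnegated, then $\rk y\succ w$ for some $w\not\sqsubseteq u$.
\end{enumerate}
\end{lem}
\begin{proof}
The formula $B(x)$ contains unnegated variables $\alpha(s)$ with $s\cf x$ and $x\not>s$, and negated variables $\alpha(t)$ with $t>s$ for such an $s$.

In Part 1, $x$ has mode $\PERM$, so $s$ has mode $\OBL$. Moreover $\rk s\in N(\rk t)\setminus N(u)$.

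In Part 2, self-consistency gives $\rk s\ne u$, and so $\rk s\not\sqsubseteq u$. By transitivity, $\rk t\not\sqsubseteq u$. If $x$ has mode $\OBL$, the unnegated variables of $K(x)$ are the $\alpha(t)$, and we take $w=\rk s$.
\end{proof}

\begin{lem}\label{lem:shape}
For either preorder, the following hold.
\begin{enumerate}
\item If $\rho\le1$, the classes can be partitioned into a sequence of \emph{blocks}, each consisting of one class or two incomparable classes, so that every class is strictly above all classes in later blocks.
\item If $\rho\ge2$, there are ranks $u_0,u_1,u_2$ with $u_1\not\sqsubseteq u_0$, $u_2\not\sqsubseteq u_1$ and $u_0\not\sqsubseteq u_2$.
\end{enumerate}
\end{lem}
\begin{proof}
1. There are at most two maximal classes. If there is one, it is above all others. If there are two, they are incomparable, so each is comparable with, and hence above, every remaining class. Take the maximal classes as the first block and repeat.

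2. Let $u_0$ be incomparable with two inequivalent ranks. These can be named $u_1,u_2$ so that $u_2\not\sqsubseteq u_1$.
\end{proof}

\subsection{Dependencies that a hierarchy allows}

Every cycle of the relation $\not\sqsubseteq$ can be exploited. We express this through an intermediate formalism. The proofs of the next three lemmas are in Appendix~\ref{app}.

\begin{defn}
A \emph{network} is a finite digraph in which each arc $e$ carries a set $\beta_e$ of literals, its \emph{guard}. Given facts $F$, it has one equation for each vertex $f$:
\begin{equation}\label{e:net}
z_f=\bigvee_{e=(f,g)}\bigl([\beta_e\subseteq F]\wedge\neg z_g\bigr).
\end{equation}
Its least solution is defined as for theories. It is \emph{unguarded} if all guards are empty. It is \emph{$m$-cyclic} if it comes with a colouring $c$ of the vertices by $\mathbb Z_m$ such that $c(g)=c(f)+1$ for every arc $(f,g)$.
\end{defn}

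\begin{lem}\label{lem:enc}
Consider permission codes or reparation codes. Let $m\ge2$, and let $u_i$, for $i\in\mathbb Z_m$, be ranks with $u_{i+1}\not\sqsubseteq u_i$. Every $m$-cyclic network can be turned, in logarithmic space, into a code of that kind and of linear size, with a new atom $a_f$ for each vertex. Its heads have length at most two, and its non-empty antecedents are guards. For all facts not mentioning the new atoms (for all facts, in the case of permission codes):
\begin{enumerate}
\item in the least solutions, $z_f=\partial_\PERM a_f$ for permission codes, and $z_f=\neg\partial_\OBL a_f$ for reparation codes;
\item the instance is complete iff the least solution of the network is Boolean;
\item the instance has a settlement iff the network has a Boolean solution.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:mixed}
Suppose that $H$ is not linear. Every unguarded network can be turned, in logarithmic space, into a mixed code over $H$ with empty antecedents and heads of length at most two, whose instance without facts has a settlement iff the network has a Boolean solution.
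\end{lem}

\begin{lem}\label{lem:circ}
Let $C$ be a circuit of AND and OR gates whose inputs are constants and literals, a literal $l$ having value $[l\in F]$. One can construct in logarithmic space a $2$-cyclic network of linear size, with a vertex $o$ of colour $0$, such that for every $F$ the least solution is Boolean and $z_o$ is the value of $C$. If all inputs are constants, the network is unguarded.
\end{lem}

\section{Computational results}\label{sec:results}

The hierarchy is fixed throughout, and constants in the bounds may depend on it.

\subsection{Classification of hierarchies}

\emph{Provability} is the problem of deciding $D\vdash+\partial_\Box q$, given an instance $D$, a modality $\Box$ and a literal $q$. For membership in $\mathrm{AC}^0$, an instance is presented as a relational structure recording the facts, antecedents and complementation, the order of positions in each rule, and their literals, modes and ranks.

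\begin{thm}\label{thm:main}
Let $H$ be a hierarchy. Consider either the permission codes over $H$, with $\rho=\rho_\odot(H)$, or the reparation codes over $H$, with $\rho=\rho_\otimes(H)$.
\begin{description}
\item[(I)] If $\rho=0$, every instance is complete, and provability is in uniform $\mathrm{AC}^0$.
\item[(II)] If $\rho=1$, some instance is incomplete, and provability is P-complete. Every instance has a settlement, and one can be found in linear time.
\item[(III)] If $\rho\ge2$, some instance is incomplete, and provability is P-complete. Deciding whether an instance has a settlement is NP-complete.
\end{description}
For mixed codes, the conclusions of (I) hold if $H$ is linear, and those of (III) hold otherwise. All negative results hold without facts, with empty antecedents, and with heads of length at most two.
\end{thm}

\begin{proof}
\emph{Completeness.} Let $\rho=0$, for any of the three kinds of code; for mixed codes this means that $H$ is linear. Each block of Lemma~\ref{lem:shape} is a single class. By Lemma~\ref{lem:dep}, $K(x)$ involves only values fixed by \eqref{e:first} and positions in earlier blocks than $x$. We argue by induction on blocks and, within a rule, on the index. By \eqref{e:first} and Part 1 of Lemma~\ref{lem:red}, every $\alpha(x)$ is Boolean in the least solution, and
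\begin{equation}\label{e:unroll}
\alpha(r,j)=[A(r)\subseteq F]\wedge\bigwedge_{i<j}K(r,i).
\end{equation}
By \eqref{e:tag} the instance is complete. Equation \eqref{e:unroll} is a first-order definition of $\alpha$ on one block from $\alpha$ on earlier blocks. The number of blocks is fixed, so substitution yields a first-order definition of provability. Such queries are in uniform $\mathrm{AC}^0$ \cite{Immerman}.

\emph{Existence of settlements.} Let $\rho=1$, for permission or reparation codes. By Part 2 of Lemma~\ref{lem:red}, it suffices to solve \eqref{e:first} and \eqref{e:red} over $\{0,1\}$. We do so block by block, treating earlier values as constants. A block with one class is solved as above.

Consider a block with two classes, and a position $x$ in one of them. By Lemma~\ref{lem:dep}, every non-constant variable of $K(x)$ belongs to the other class. Moreover it is negated. For permission codes this is part of the lemma. For reparation codes, $x$ has mode $\OBL$, so an unnegated variable has rank strictly above some rank of the current or an earlier block. It therefore lies in an earlier block, and is constant.

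For each position $y$ in the second class, replace $\alpha(y)$ by the variable $\bar\alpha(y)=\neg\alpha(y)$. The equations \eqref{e:red} of the two classes become
\[
\alpha(x^+)=\alpha(x)\wedge K(x),\qquad
\bar\alpha(y^+)=\bar\alpha(y)\vee\neg K(y).
\]
Here $K(x)$ is monotone in the variables $\bar\alpha$ of the second class, and $\neg K(y)$ is monotone in the variables $\alpha$ of the first. A monotone Boolean system has a solution, obtained by iteration from $0$.

For the time bound, introduce a variable $\Gamma(q,\mu,w)$ for the disjunction of the $\alpha(y)$ with literal $q$, mode $\mu$ and rank $w$. Conflict and superiority depend only on these three data. So each $K(x)$ is equivalent to a formula of bounded size in the $\Gamma$'s, with the same signs as before. Complementing the $\Gamma$'s of the second class too, we obtain monotone systems of linear total size. Horn propagation solves them in linear time \cite{DG}, and \eqref{e:tag} is evaluated from the $\Gamma$'s within the same bound.

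\emph{Incompleteness and P-hardness.} Let $\rho\ge1$. Two incomparable ranks satisfy the hypothesis of Lemma~\ref{lem:enc} with $m=2$. The unguarded network consisting of a $2$-cycle has least solution $(\half,\half)$, and gives an incomplete instance. Lemmas~\ref{lem:circ} and~\ref{lem:enc} reduce the monotone circuit value problem, or its complement, to provability. Both problems are P-complete under logarithmic-space reductions \cite{Goldschlager}. Membership in P was noted in Section~\ref{sec:logic}. Reparation codes are mixed codes, so these conclusions also hold for mixed codes over a non-linear hierarchy.

\emph{NP-completeness.} A settlement can be guessed and checked in polynomial time. A \emph{kernel} of a digraph is a set that contains a vertex iff it contains none of the vertex's out-neighbours. Deciding whether a kernel exists is NP-complete \cite[problem GT57]{GJ}. A Boolean assignment solves an unguarded network iff $\{f:z_f=0\}$ is a kernel. For mixed codes, Lemma~\ref{lem:mixed} now gives hardness.

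For the other two kinds, let $\rho\ge2$. Replace each arc $e=(f,g)$ by a path $f\to e'\to e''\to g$. This forces $z_{e''}=\neg z_g$ and $z_{e'}=z_g$, so the Boolean solutions are preserved. The new network is $3$-cyclic, with the old vertices coloured $0$. Apply Lemma~\ref{lem:enc} to the ranks given by Part 2 of Lemma~\ref{lem:shape}.
\end{proof}

For permission codes the first boundary has a traditional reading. It is exactly where the maxim that whatever is not prohibited is permitted ceases to be guaranteed.

\begin{thm}\label{thm:interval}
For a hierarchy $H$ the following are equivalent:
\begin{enumerate}
\item $H$ is an interval order;
\item every instance of every permission code over $H$ is complete;
\item in every such instance, every literal is prohibited or weakly permitted.
\end{enumerate}
If they fail, it is coNP-complete to decide whether all instances of a given permission code over $H$ are complete.
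\end{thm}
\begin{proof}
Theorem~\ref{thm:main} shows that 1 implies 2, and 2 clearly implies 3. If 1 fails, place the six rules of Example~\ref{ex:two} on an induced $\mathbf2+\mathbf2$. Then \eqref{e:tag} reads
\[
\partial_\PERM a=\neg\partial_\PERM b,\qquad
\partial_\PERM b=\neg\partial_\PERM a,\qquad
\partial_\OBL\neg c=\partial_\PERM a .
\]
All three values remain $\half$, so 3 fails for $c$.

An incomplete instance can be guessed and checked in polynomial time. For hardness, apply Lemma~\ref{lem:circ} to a formula $\varphi$ in conjunctive normal form. Add vertices $y$ and $y'$, of colours $1$ and $0$, and unguarded arcs $(y,o)$, $(y,y')$ and $(y',y)$. Then $z_y=\neg z_o\vee\neg z_{y'}$ and $z_{y'}=\neg z_y$, so the least solution is Boolean iff $z_o=0$. Some consistent $F$ gives $z_o=1$ iff $\varphi$ is satisfiable. Lemma~\ref{lem:enc} completes the reduction.
\end{proof}

\subsection{The value of one more level}

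Fix input atoms $p_1,\dots,p_n$ and an output atom $p$. For $b\in\{0,1\}^n$, let $F_b$ contain $p_i$ if $b_i=1$ and $\neg p_i$ otherwise. A code \emph{expresses} $\varphi:\{0,1\}^n\to\{0,1\}$ if, for every $b$, the least solution of its instance with facts $F_b$ has $\partial_\PERM p=\varphi(b)$. The code may use further atoms.

Circuits have AND and OR gates of unbounded fan-in over literals and constants, and their size counts gates and wires. In a \emph{$\Sigma_d$ circuit}, the gates on each path from the output form at most $d$ alternating runs, beginning with a possibly empty run of OR gates. A $\Pi_d$ circuit is defined dually. By merging adjacent gates of the same type and inserting unary gates, a $\Sigma_d$ circuit can be put in \emph{layered form} at polynomial cost. It then has $d$ alternating layers, each reading the one below, and layer $d$ is the output OR gate.

\begin{thm}\label{thm:depth}
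Let $H$ be a hierarchy and $\varphi$ a Boolean function. The least size of a permission code over $H$ expressing $\varphi$ is polynomially related to:
\begin{enumerate}
\item the least size of a $\Sigma_{k+3}$ circuit for $\varphi$, if $H$ is an interval order with $k$ levels;
\item the least size of an unrestricted circuit for $\varphi$, if $H$ is not an interval order.
\end{enumerate}
In case 2, a circuit of size $T$ yields a code of size $O(T)$ all of whose instances are complete.
\end{thm}

\begin{proof}
In case 2, Lemmas~\ref{lem:circ} and~\ref{lem:enc} turn a circuit into a code. Conversely, the iteration defining the least solution can be unrolled into a circuit of polynomial size, using two bits for each value.

In case 1, list the sets $N(u)$ as $N_1\supsetneq\dots\supsetneq N_k$, and put $N_0=V$. A maximal rank belongs to no $N(u)$, so $N_0\supsetneq N_1$. Write $\lev x=\ell$ if $N(\rk x)=N_\ell$.

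\emph{From codes to circuits.} Every instance is complete, so all values are Boolean. Let $E_\ell(q)$ say that some obligation rule $s$ for $\non q$ has $A(s)\subseteq F_b$ and $\rk s\notin N_\ell$. This is a disjunctive normal form in $b$, and $E_\ell(q)$ implies $E_{\ell+1}(q)$.

Let $x$ have mode $\PERM$, level $\ell$ and literal $q$. Let $m$ be the least level among $x$ and the applicable positions in $X[q]$. These positions together answer exactly the attacks whose rank lies in $N_m$, so $K(x)=E_m(q)$. Equivalently,
\begin{equation}\label{e:K}
K(x)=E_\ell(q)\wedge\bigwedge_{t\in X[q],\ \lev t<\ell}\bigl(\neg\alpha(t)\vee E_{\lev t}(q)\bigr).
\end{equation}
It follows by induction that $\alpha$ has $\Pi_{\ell+2}$ circuits on level $\ell$. For $\ell=1$, equations \eqref{e:unroll} and \eqref{e:K} give a conjunction of disjunctive normal forms. For $\ell>1$, each $\neg\alpha(t)$ in \eqref{e:K} has a $\Sigma_{\ell+1}$ circuit, so $K(x)$ and $\alpha$ are conjunctions of $\Sigma_{\ell+1}$ circuits.

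Since the sets $N_\ell$ are nested, a non-empty team of positions answers all applicable attacks iff one of its members does. Hence
\[
\partial_\PERM p=\bigvee_{x\in X^\PERM[p]}\ \bigvee_{t\in X[p]}
\bigl(\alpha(x)\wedge\alpha(t)\wedge\neg E_{\lev t}(p)\bigr).
\]
This is a $\Sigma_{k+3}$ circuit. We build each $\alpha$, $K$ and $E$ once, together with its De Morgan dual. A code of size $S$ then gives a circuit of size $O(S^2)$.

\emph{From circuits to codes.} Take a $\Sigma_{k+3}$ circuit in layered form. For a gate $g$, let $\hat g$ be the function computed by $g$ if $g$ is an AND gate, and its negation if $g$ is an OR gate. For $g$ in layer $2$, the function $\neg\hat g$ is given by a disjunctive normal form. For $g$ in a higher layer, with distinct children $h_1,\dots,h_m$,
\begin{equation}\label{e:nor}
\hat g=\neg\hat h_1\wedge\dots\wedge\neg\hat h_m .
\end{equation}
Choose ranks $u_\ell$ with $N(u_\ell)=N_\ell$ for $1\le\ell\le k$, and ranks $w_\ell\in N_\ell\setminus N_{\ell+1}$ for $0\le\ell<k$. Take a new atom $a_g$ for each gate in layers $2,\dots,k+1$, and let $a_g=p$ for each gate in layer $k+2$. The code has the following rules.
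\begin{itemize}
\item For $g$ in layer $2$ and each term $\tau$ of $\neg\hat g$: the rule $\tau\To_\OBL\neg a_g$, of rank $w_0$.
\item For $g$ in layer $\ell+2$, where $1\le\ell<k$: the rule $\To_\OBL\neg a_g$, of rank $w_\ell$.
\item For $g$ in layer $\ell+2$, where $1\le\ell\le k$: the rule $r_g:\ \To_\PERM a_{h_1}\odot\dots\odot a_{h_m}\odot a_g$, of rank $u_\ell$.
\end{itemize}
We show by induction on $\ell$ that the last position of $r_g$ has $\alpha=\hat g$. By \eqref{e:unroll} and \eqref{e:nor}, it suffices to show that $K(x)=\neg\hat h$ when $x$ is the position of $a_h$ in $r_g$, for a child $h$ of $g$.

If $\ell=1$, no rank is superior to $w_0$. So $K(x)$ says that some prohibition of $a_h$ applies, which is $\neg\hat h$. If $\ell>1$, there is a single, unconditional prohibition of $a_h$, of rank $w_{\ell-1}$. The positions of $a_h$ are the last position of $r_h$, which is superior to this prohibition, and positions of rank $u_\ell$, which are not. So $K(x)=\neg\hat h$ by the induction hypothesis.

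Finally, nothing attacks $p$, and the gates in layer $k+2$ are AND gates, all feeding the output. Thus $\partial_\PERM p$ is their disjunction, which is $\varphi$. The code has polynomial size.
\end{proof}

We combine this with two theorems of H{\aa}stad \cite{Hastad}, for fixed $d\ge3$. First, the least size of a depth-$d$ circuit for the parity of $n$ bits is $2^{\Theta(n^{1/(d-1)})}$; the standard upper bound allows either type of output gate. Second, there are $n$-variable functions with polynomial-size circuits of depth $d$ whose circuits of depth $d-1$ have size $2^{n^{\Omega(1/d)}}$. Complementing if necessary, we may assume that the small circuits are $\Sigma_d$. Taking $d=k+3$ and $d=k+4$ respectively gives the following unconditional bounds.

\begin{cor}
Fix $k\ge1$, and consider permission codes.
\begin{enumerate}
\item The least size of a code expressing parity is $2^{\Theta(n^{1/(k+2)})}$ over an interval order with $k$ levels. It is $O(n)$ over a hierarchy that is not an interval order.
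\item There are functions with polynomial-size codes over every interval order with $k+1$ levels, which need size $2^{n^{\Omega(1/k)}}$ over every interval order with $k$ levels.
\end{enumerate}
\end{cor}

\section{Discussion: the three kinds of chain}\label{sec:discussion}

The table lists the case of Theorem~\ref{thm:main} that applies to some small hierarchies.
\begin{center}
\begin{tabular}{lccc}
\hline
Hierarchy & Permission & Reparation & Mixed\\
\hline
any linear order & I & I & I\\
two unrelated ranks & I & II & III\\
three unrelated ranks & I & III & III\\
$\mathbf2+\mathbf2$ & II & III & III\\
$\mathbf3+\mathbf2$, or $\mathbf2+\mathbf2+\mathbf2$ & III & III & III\\
\hline
\end{tabular}
\end{center}

The connective $\odot$ was introduced by analogy with $\otimes$, yet two unrelated ranks already separate all three kinds of code. The reason is that obligations attack each other and permissions do not. A reparation chain may have to wait for any other authority that is not its subordinate. A permissive chain waits only for an authority with a subordinate that it lacks.

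For permission codes, two ministries with one agency each can produce gaps, but their law can always be settled. A third ministry with its own agency, or a third tier under one of the two, destroys this guarantee. Placing a supreme rank above all others does not help, since it changes neither rivalry. By Theorem~\ref{thm:depth} the guarantee of completeness also has a price: over a fixed hierarchy that provides it, some policies with linear-size circuits require codes of size $2^{n^{\Omega(1)}}$.

Without our two restrictions there would be nothing to classify. If antecedents may be modal, the rules $\neg\PERM a_g\To_\PERM a_f$, one for each arc $(f,g)$, reproduce any unguarded network within a single rank. If self-consistency is dropped for $\otimes$-chains, the second construction in the proof of Lemma~\ref{lem:enc} works for every network with all rules given the same rank. In either case every hierarchy has the negative properties of case (III).

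\section{Summary and Related Work}\label{sec:related}

For codes with factual antecedents, we have determined which fixed hierarchies guarantee completeness and which guarantee a settlement, assuming self-consistency when obligation rules carry chains. For permission codes we have also determined the succinctness of every hierarchy, up to a polynomial.

The logic is that of \cite{GORS}. The fixed-point reading of defeasible proof conditions, and our notion of completeness, follow Antoniou, Billington, Governatori and Maher \cite{ABGM06}. They prove that an acyclic dependency graph suffices for completeness in non-modal Defeasible Logic. Theorem~\ref{thm:interval} lets the chains order the literals in arbitrary, and in particular cyclic, ways. Governatori and Rotolo \cite{GR24} study failures of weak permission under well-founded, grounded and stable semantics when obligations conflict. The gaps considered here arise in the original proof theory, and need no conflict between obligations.

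The distinction between no cycles, even cycles and odd cycles is classical. It appears in Richardson's theorem on kernels \cite{Richardson} and in Kunen's work on signed dependencies \cite{Kunen}, from which we borrow the device of complementing half of the variables. Closest in spirit is the structural totality theorem of Papadimitriou and Yannakakis \cite{PY}. They fix the dependency structure of a logic program and ask whether all programs with that structure have fixed points. Here only the priorities are fixed. The new step is to identify the dependencies that a priority order allows (Lemmas~\ref{lem:red}, \ref{lem:dep} and~\ref{lem:enc}), which is what brings in interval orders and rivalry.

Rintanen \cite{Rintanen} compares linear priorities with arbitrary partial ones in several default logics. Bench-Capon \cite{BenchCapon} obtains a unique preferred extension from a linear order of values, in the absence of cycles within one value. Our completeness result for self-consistent codes over linear orders is an analogue of his. We know of no earlier classification of individual priority orders for deontic chains.

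The superiority relation can be eliminated from ordinary Defeasible Logic at linear cost \cite{ABGM01}, but the transformation puts derived literals in antecedents. With factual antecedents, our results show that removing even one level from a permission code can cost $2^{n^{\Omega(1)}}$. Grosof \cite{Grosof} suggested, without a lower bound, that priorities give exponential savings in circumscription. Shen and Zhao \cite{SZ} used parity to prove a succinctness lower bound for logic programs. The circuit lower bounds we use are H{\aa}stad's; our contribution is the exact correspondence between levels and depth that makes them applicable.

\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:enc}]
\emph{Permission codes.} For each $i$ choose $w_i\in N(u_i)\setminus N(u_{i-1})$. Take the rules
\[
\begin{array}{lll}
\To_\OBL\neg a_f & \text{of rank }w_{c(f)}, & \text{for each vertex }f,\\
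\beta_e\To_\PERM a_g\odot a_f & \text{of rank }u_{c(f)}, & \text{for each arc }e=(f,g).
\end{array}
\]
Fix a vertex $f$ of colour $i$. The atom $a_f$ stands first in the rules for arcs entering $f$. These have rank $u_{i-1}$, so they are not superior to the prohibition of $a_f$. It stands second in the rules for arcs leaving $f$. These have rank $u_i$, so they are superior to it. Let $Y_1$ and $Y_2$ be the disjunctions of $\alpha$ over these first and second positions respectively. Then \eqref{e:tag} reads
\[
\partial_\PERM a_f=(Y_1\vee Y_2)\wedge Y_2=Y_2
=\bigvee_{e=(f,g)}\bigl([\beta_e\subseteq F]\wedge\neg\partial_\PERM a_g\bigr).
\]
Absorption is valid over $\{0,\half,1\}$, so this is \eqref{e:net} with $z_f=\partial_\PERM a_f$.

\emph{Reparation codes.} Take the rules
\[
\begin{array}{lll}
\To_\OBL a_f & \text{of rank }u_{c(f)}, & \text{for each vertex }f,\\
\beta_e\To_\OBL a_g\otimes\neg a_f & \text{of rank }u_{c(g)}, & \text{for each arc }e=(f,g).
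\end{array}
\]
For $f$ of colour $i$, all positions of $a_f$ have rank $u_i$, and all positions of $\neg a_f$ have rank $u_{i+1}$. Since $u_{i+1}\not\sqsubseteq u_i$, the code is self-consistent, and no position of $a_f$ is superior to one of $\neg a_f$. The first factor in the equation for $\partial_\OBL a_f$ is $1$, and no $a_g$ is a fact. Hence
\[
\partial_\OBL a_f=\bigwedge_{e=(f,g)}\neg\bigl([\beta_e\subseteq F]\wedge\partial_\OBL a_g\bigr),
\]
which is \eqref{e:net} with $z_f=\neg\partial_\OBL a_f$.

In both constructions, the unknowns that correspond to the $z_f$ are the only ones occurring on any right-hand side. The iteration on them is therefore that of the network. They determine all other unknowns, which are Boolean whenever they are. The three claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
Let $u$ and $v$ be incomparable ranks. Use an atom $a_f$ for each vertex and an atom $b_e$ for each arc. For each vertex $f$ take $\To_\OBL a_f$, of rank $u$. For each arc $e=(f,g)$ take
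\[
\To_\OBL a_g\otimes\neg b_e\ \text{ of rank }u,\qquad
\To_\PERM b_e\odot\neg a_f\ \text{ of rank }v.
\]
The code is self-consistent, and its superiority relation is empty. With no facts, \eqref{e:tag} gives
\[
\partial_\PERM b_e=\neg\partial_\OBL a_g\quad\text{for }e=(f,g),\qquad
\partial_\OBL a_f=\bigwedge_{e=(f,g)}\partial_\PERM b_e .
\]
No other unknown occurs on a right-hand side. Eliminating the $\partial_\PERM b_e$ and putting $z_f=\neg\partial_\OBL a_f$ yields \eqref{e:net}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:circ}]
Take a vertex of colour $0$ for each gate and each input of $C$. Add a vertex $\sigma$ of colour $1$ with no outgoing arcs, so that $z_\sigma=0$. An input literal $l$ gets an arc to $\sigma$ with guard $\{l\}$. The constant $1$ gets an unguarded arc to $\sigma$, and the constant $0$ gets no arc. All remaining arcs are unguarded.

For an OR gate $g$ and each of its children $h$, add a path $g\to v_{g,h}\to h$ through a new vertex of colour $1$. This gives $z_g=\bigvee_h z_h$. For an AND gate $g$, add one new vertex $v_g$ of colour $1$, an arc $g\to v_g$, and arcs $v_g\to h$ to all its children. This gives $z_g=\neg\bigvee_h\neg z_h=\bigwedge_h z_h$.

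The resulting digraph has no directed cycle. Its least solution is therefore Boolean, and assigns to each gate its value in $C$. Let $o$ be the output.
\end{proof}

\end{document}
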